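# Convex symmetric multicategory losses: Order preservation vs. order reversal

Claude

*Autonomous unpublished manuscript*

*Keywords:* Multiclass margin classification; Fisher consistency; Order preservation; Symmetric losses; Condition number

**Abstract.** A multicategory loss is order preserving if the minimizer of its conditional risk ranks the classes as their probabilities do. Zhang, Chen, Dai, Li and Yeung proved this property for symmetric losses that have conditionally positive definite Hessians and satisfy a derivative inequality everywhere. We keep only symmetry and convexity, and determine exactly which vectors can be the least-norm risk minimizer for a given class distribution. Apart from ties, each class is scored either above or below all less probable classes. The side can change only after a class that outweighs all later classes together, and only if the score gaps obey an explicit inequality. There are no further restrictions beyond a sign convention. We also find the sharp curvature condition under which the derivative inequality is needed only at the origin: with $m$ classes, the condition number must be at most $(\sqrt{2m-2}+\sqrt{m-2})^2/m$.

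## 1. Introduction

Large margin methods learn one score per class by minimizing a convex surrogate of the classification error. The scores are used to predict a label, and often to rank the labels as well. With two classes, a convex margin loss gives the right answer exactly when it has a negative derivative at zero [2]. With more classes, a smooth convex loss that treats all labels alike can identify the best class and rank the others backwards [16].

Existing theorems exclude this behavior through a special form of the loss or a global monotonicity assumption. This paper asks what symmetry and convexity imply on their own, and how little must be added to obtain the correct order.

### 1.1. Multicategory losses and their minimizers

There are $m\ge3$ classes. We fix an input and write $P=(P_1,\dots,P_m)$ for its class probabilities. Zero probabilities are allowed. Score vectors lie in $\mathcal G=\{g\in\mathbb R^m:\sum_j g_j=0\}$, with the Euclidean norm, and gradients are taken within $\mathcal G$. Let $e_c$ be the $c$th unit vector, $u=(1/m,\dots,1/m)$ and $v_c=e_c-u$. For a permutation $\sigma$, put $g^\sigma=(g_{\sigma(1)},\dots,g_{\sigma(m)})$.

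A loss is a map $\psi:\mathcal G\to\mathbb R^m$. Its conditional risk is

$$R_P(g)=\sum_{c=1}^m P_c\,\psi_c(g).\tag{1}$$

For a differentiable loss we write $\Delta_{cj}(g)=\langle\nabla\psi_c(g),e_c-e_j\rangle$.

**Definition 1.** A loss is *symmetric* if $\psi_c(g^\sigma)=\psi_{\sigma(c)}(g)$ for all $c,\sigma,g$, and *convex* if every $\psi_c$ is convex. A convex symmetric loss is *oriented* if $\psi_1(tv_1)\ge\psi_1(0)$ for all $t<0$. It is *regular* if every $\psi_c$ is differentiable and strictly convex and $\Delta_{12}(0)<0$.

Orientation is a sign convention: by convexity, at least one of $\psi(g)$ and $\psi(-g)$ is oriented. Regular losses are oriented, because $t\mapsto\psi_1(tv_1)$ has derivative $\frac{m-1}{m}\Delta_{12}(0)$ at zero.

**Definition 2.** A loss is *order preserving* if, for every $P$ and every minimizer $\hat g$ of $R_P$, the inequality $P_l>P_k$ implies $\hat g_l>\hat g_k$.

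Minimizers need not exist. An example is $\psi_c(g)=\sum_{j\ne c}e^{g_j-g_c}$ with $P=e_1$. If a convex risk has minimizers, exactly one of them has least norm.

Zhang et al. [18, Theorem 3] proved order preservation for twice differentiable symmetric losses whose Hessians are positive definite on $\mathcal G$ and which satisfy

$$\Delta_{cj}(g)<0\quad\text{for all }c\ne j\text{ and all }g\in\mathcal G.\tag{2}$$

Following Zou et al. [19], they noted that for two separable families it suffices to impose (2) at the origin. Order preservation for such families goes back to Zhang [17]. The minimizers of particular hinge losses, including those of [4,7], have been studied in detail [7,8,13,18].

Other general results mostly concern calibration, which controls approximate minimizers [12,17]. Wang and Scott proved calibration of the predicted label for Gamma-Phi losses [14] and for a class of symmetric losses whose definition again includes a global sign condition on the gradient [15]. Khurana et al. [5] related calibration of differentiable convex losses to the structure of their minimizers. Pu et al. [9] studied order preservation for Fenchel–Young losses.

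The closest work is that of Yang and Koyejo [16]. They showed that a convex, differentiable, symmetric loss which is top-$k$ calibrated for some $k<m$ is also calibrated for smaller $k$. They also gave a top-1 calibrated loss for which numerical minimization reverses all classes but the first. To our knowledge, it has not been determined which wrong orders can occur, for which distributions, or with what score gaps.

### 1.2. Contributions and outline

Theorem 4 removes differentiability, strict convexity and (2) from the theorem of [18], and gives the strongest conclusion that remains true. It describes all possible least-norm minimizers by explicit inequalities, for every $m$ and $P$, including ties. It does the same for regular losses.

We then recover the full conclusion of [18] in two ways. Theorem 6 needs (2) only where the two smallest scores tie, and so contains their order preservation theorem. Theorem 8 needs (2) only at the origin, under a bound on the condition number that is best possible for every $m$.

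Several tools are borrowed. Comparing a vector with its transposition is standard [14,17], and the gradient identity at a tie is used in [16]. Building a convex function from finitely many supporting inequalities is the method of Afriat [1] and of convex interpolation [11]. Sums of largest scores appear in top-$k$ hinge losses [6].

Section 2 states the characterization, Section 3 treats order preservation, and Section 4 concludes. The proofs are in the appendices.

## 2. A general result on risk minimizers

From now on, label the classes so that $P_1\ge\dots\ge P_m$, and put $S_j=\sum_{i>j}P_i$. A class $j\le m-2$ is *dominating* if $P_j>S_j$.

For $g\in\mathcal G$ and $j<m$, let $I_j$ be the smallest closed interval containing $g_{j+1},\dots,g_m$, and put

$$d_j=\min_{i>j}|g_j-g_i|,\qquad D_j=\max_{i>j}|g_j-g_i|.$$

Call $j$ a *break* if $g_j\ne g_{j+1}$. Call a break a *reversal* if $|g_j-g_{j+1}|>d_j$, that is, if the next class in probability is not the nearest later class in score.

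**Definition 3.** A vector $g\in\mathcal G$ is *nested* for $P$ if the following hold.

- **(N1)** $g_1=\max_i g_i$.
- **(N2)** At every break $j$, we have $P_j>P_{j+1}$ and $g_j\notin I_j$.
- **(N3)** At every reversal $j$, we have $P_jd_j>S_jD_j$.

It is *strictly nested* if it also satisfies the following.

- **(N4)** If $g_l=g_k$ and $P_l\ne P_k$, then $g_l=g_m$, $g\ne0$, and the last break is a dominating class.

Our main result is the following.

**Theorem 4.** *Let $P_1\ge\dots\ge P_m$ be a probability vector and let $g\in\mathcal G$.*

*(a) The vector $g$ is the least-norm minimizer of $R_P$ for some oriented convex symmetric loss if and only if it is nested for $P$.*

*(b) It is the minimizer of $R_P$ for some regular loss if and only if it is strictly nested for $P$. The loss can then be chosen nonnegative, infinitely differentiable and strongly convex.*

The proof is in Appendix A. Since $d_j\le D_j$, only a dominating class can be a reversal. Condition (N3) also limits the size of the error: after a reversal at $j$, the later scores occupy an interval of length less than $(1-S_j/P_j)D_j$. Table 1 spells out the case of four classes.

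**Table 1.** All possible least-norm minimizers without ties when $m=4$ and $P_1>P_2>P_3>P_4$. The other 20 orders never occur.

| Order | Necessary and sufficient condition |
|---|---|
| $g_1>g_2>g_3>g_4$ | none |
| $g_1>g_2>g_4>g_3$ | $P_2(g_2-g_4)>S_2(g_2-g_3)$ |
| $g_1>g_4>g_3>g_2$ | $P_1(g_1-g_4)>S_1(g_1-g_2)$ |
| $g_1>g_3>g_4>g_2$ | $P_1(g_1-g_3)>S_1(g_1-g_2)$ and $P_2(g_4-g_2)>S_2(g_3-g_2)$ |

To measure ranking errors, fix position weights $\omega_1\ge\dots\ge\omega_m$. Let $r(c)$ be the position of class $c$ when the scores are sorted decreasingly, with ties broken arbitrarily. The *ranking regret* is $\sum_cP_c(\omega_c-\omega_{r(c)})$. This covers top-$k$ accuracy and discounted cumulative gain.

**Corollary 5.** *Let $\hat g$ range over the minimizers of $R_P$ for all regular losses.*

*(i) Suppose $P_l>P_k$. Then $\hat g_l>\hat g_k$ always holds if and only if no class $j<l$ is dominating.*

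*(ii) If the probabilities are distinct and $h$ classes are dominating, exactly $2^h$ rankings without ties occur.*

*(iii) The supremum of the ranking regret of $\hat g$, over all $P$ and all regular losses, is $(\omega_2-\omega_m)/2$.*

The proof is in Appendix B.1. The case $l=1$ of (i) gives Fisher consistency whenever the minimizer exists. The case $l=2$ contrasts with the Crammer–Singer loss, which needs $P_1>1/2$ to identify the best class [17,18]. A regular loss can misplace the second best class only when $P_1>1/2$.

**Remark 1.** If no minimizer exists, the proof still shows that, for every oriented convex symmetric loss, the infimum of $R_P$ over nested vectors equals its infimum over $\mathcal G$.

**Remark 2.** The necessity of (N2) and (N3) uses only convex combinations of rearrangements of $g$. It therefore also holds for losses minimized over $\mathbb R^m$, such as the example of [16].

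## 3. Order preservation

By Corollary 5, regularity alone does not imply order preservation. We give two additional assumptions, each of which does.

### 3.1. A derivative condition at the lowest scores

**Theorem 6.** *Let $\psi$ be symmetric, with differentiable and strictly convex components. Suppose that $\Delta_{cj}(g)<0$ whenever $c\ne j$ and $g_c=g_j=\min_i g_i$. Then $\psi$ is order preserving.*

The proof is in Appendix B.2. Every loss covered by [18, Theorem 3] satisfies these assumptions.

### 3.2. A sharp curvature condition

A loss has *condition number at most $\kappa$* if, for some $\mu>0$, every $\psi_c$ is $\mu$-strongly convex on $\mathcal G$ and has a $\kappa\mu$-Lipschitz gradient. Such a loss never satisfies (2), because each $\psi_c$ has a stationary point.

For a dominating class $j$, define

$$\rho_j=\sqrt{\frac{m-j-1}{m-j+1}},\qquad A_j=\frac{\rho_j}{P_j-S_j},\qquad B_j=(P_j+S_j)A_j,$$

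$$\kappa_j(P)=1+2A_j\Big(B_j+\sqrt{1+B_j^2}\Big).\tag{3}$$

**Theorem 7.** *(a) Let $\psi$ be regular with condition number at most $\kappa$, and let $P_l>P_k$. If $\kappa<\kappa_j(P)$ for every dominating $j<l$, then the minimizer satisfies $\hat g_l>\hat g_k$.*

*(b) Let $P_1>1/2$ and $\kappa>\kappa_1(P)$. There is an infinitely differentiable regular loss with condition number at most $\kappa$ whose minimizer satisfies $\hat g_l<\hat g_k$ whenever $l\ge2$ and $P_l>P_k$.*

Taking the worst case over $P$ gives a threshold that depends only on the number of classes.

**Theorem 8.** *Let $\kappa\ge1$. Every regular loss with condition number at most $\kappa$ is order preserving if and only if*

$$\kappa\le\kappa_m^*:=\frac{\big(\sqrt{2m-2}+\sqrt{m-2}\big)^2}{m}.\tag{4}$$

Both theorems are proved in Appendix C. The threshold equals $3$ for three classes and $2+\sqrt3$ for four, and it increases to $3+2\sqrt2$.

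**Remark 3.** Suppose a convex symmetric loss has $L$-Lipschitz gradients, with $L>0$, and $\Delta_{12}(0)<0$. Adding $\frac\lambda2\|g\|^2$ makes it order preserving once $\lambda\ge L/(\kappa_m^*-1)$. In particular, $\lambda=L/2$ works for every $m$.

**Remark 4.** Under strong convexity, every minimizing sequence converges to $\hat g$. Under (4), such a sequence therefore eventually orders all classes of unequal probability correctly. This is top-$k$ calibration [16] on $\mathcal G$ for every $k$.

### 3.3. An example

The following quadratic variant of the example in [16] can be solved exactly. Let $m=3$ and

$$\psi_1(g)=(g_1-1)^2+2(g_2-g_3)^2,$$

with $\psi_2,\psi_3$ defined by symmetry. On $\mathcal G$ we have $\psi_c(g)=4\|g\|^2-5g_c^2-2g_c+1$. This loss is regular and has condition number $6$.

A vector minimizes the risk when $(4-5P_c)g_c-P_c$ does not depend on $c$. For $P=(0.9,0.1,0)$ this gives

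$$\hat g=(127,-65,-62)/205.$$

Thus a class of probability zero outranks the second class. In agreement with Theorems 4 and 7, $d_1/D_1=189/192>1/9$ and $6>\kappa_1(P)\approx3.82$.

## 4. Conclusion

We have determined all least-norm risk minimizers of convex symmetric multicategory losses, and the largest condition number for which a derivative inequality at the origin guarantees order preservation. The results concern the conditional risk, and hence unrestricted score functions. The pointwise threshold (3) is sharp for $j=1$. We do not claim its sharpness for $j\ge2$, and Theorem 8 does not need it.

## Appendix A. The proof of Theorem 4

A *block* of $g$ is a maximal set of classes with a common score. If (N2) holds, the *side* $s_j$ of a break $j$ is $+1$ when $g_j$ lies above $I_j$ and $-1$ when it lies below.

**Lemma 9.** *Suppose that (N2) holds.*

*(i) Blocks consist of consecutive classes.*

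*(ii) If $l<k$ and $g_l\ne g_k$, then $P_l>P_k$, and $g_l-g_k$ has sign $s_j$, where $j$ is the first break with $j\ge l$.*

*(iii) A break is a reversal if and only if there is a next break and it has the opposite side.*

**Proof.** Let $l<k$. If there is no break in $[l,k)$, then $g_l=\dots=g_k$. Otherwise the first such break $j$ satisfies $g_l=g_j\notin I_j$, $g_k\in I_j$ and $P_j>P_{j+1}$. This proves (i) and (ii).

If $j$ is the last break, then $I_j$ is a point, so $j$ is not a reversal. Otherwise let $j'$ be the next break. Then $g_{j+1}=g_{j'}$ is the upper or lower end of the nondegenerate interval $I_j$, according as $s_{j'}=+1$ or $-1$. It is the end nearest to $g_j$ exactly when $s_j=s_{j'}$. □

### A.1. Necessity of (N1)–(N3)

Let $\psi$ be convex and symmetric, and let $g$ be the least-norm minimizer of $R_P$. Let $\mathcal H(g)$ be the convex hull of the vectors $g^\sigma$. Its points have norm at most $\|g\|$, so

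$$R_P(h)>R_P(g)\quad\text{for all }h\in\mathcal H(g)\setminus\{g\}.\tag{5}$$

We use only (5). It also holds for the least-norm minimizer over any closed ball centered at zero, which gives Remark 1.

Put $\ell_c=\psi_c(g)$. By symmetry, equal scores have equal losses. If $g_l\ne g_k$ and $\tau$ exchanges $l$ and $k$, then

$$(P_l-P_k)(\ell_k-\ell_l)=R_P(g^\tau)-R_P(g)>0.\tag{6}$$

Hence $\ell_1\le\dots\le\ell_m$. At a break $j$ we get $P_j>P_{j+1}$ and $\ell_j<\ell_i$ for all $i>j$. In particular, $g_i\ne g_j$ for all $i>j$.

The main step is to write one direction as a combination of permutations in a different way for each class. A *representation* of $w$ is an identity $w=\sum_\sigma\lambda_\sigma(g^\sigma-g)$ with all $\lambda_\sigma\ge0$. Its *$c$-cost* is $\sum_\sigma\lambda_\sigma(\ell_{\sigma(c)}-\ell_c)$.

**Lemma 10.** *Suppose that $w\ne0$ has, for each $c$, a representation of $c$-cost at most $r_c$. Then $\sum_cP_cr_c>0$.*

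**Proof.** For small $t>0$, each representation writes $g+tw$ as a convex combination of the $g^\sigma$. Convexity and symmetry give $\psi_c(g+tw)\le\ell_c+tr_c$. Sum with weights $P_c$ and apply (5). □

When $g_a<g_b$, we represent a term $e_a-e_b$ by the transposition of $a$ and $b$, with weight $1/(g_b-g_a)$. Its $a$-cost is $(\ell_b-\ell_a)/(g_b-g_a)$, its $b$-cost is the negative of this, and its other costs are zero.

*Proof of (N2).* Suppose that $g_j\in I_j$ at a break $j$. Then $g_a<g_j<g_b$ for some $a,b>j$. Let $w=e_a-e_b$. For $c\notin\{a,b\}$, the direct representation has cost zero. For $c\in\{a,b\}$, use

$$w=(e_a-e_j)+(e_j-e_b).$$

Its costs are $(\ell_j-\ell_a)/(g_j-g_a)<0$ for $c=a$ and $(\ell_j-\ell_b)/(g_b-g_j)<0$ for $c=b$. This contradicts Lemma 10.

*Proof of (N3).* Let $j$ be a reversal. Replacing $g$ by $-g$ and $\psi$ by $\psi(-\,\cdot)$ preserves (5), so we may assume that $g_j$ lies below $I_j$. Write $d=d_j$, $D=D_j$ and $x_i=g_i-g_j\in[d,D]$ for $i>j$.

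Let $f=j+1$ and $F=\{i>j:x_i=D\}$. Since $g_f$ is an end of $I_j$ and $j$ is a reversal, $f\in F$ and $d<D$. Choose $b>j$ with $x_b=d$, and put $\gamma=\ell_f-\ell_j>0$. Define

$$z_c=d\,e_j+(x_c-d)e_b-x_ce_c\quad(c>j),\qquad y_i=D\sum_{i'\in F\setminus\{i\}}(e_b-e_{i'})\quad(i\in F).$$

We have $z_c=g^\sigma-g$, where $\sigma$ is the cycle $j\mapsto b\mapsto c\mapsto j$, or the transposition of $j$ and $b$ if $c=b$. The $c$-cost of $z_c$ is thus $\ell_j-\ell_c\le-\gamma$. The nonzero vector

$$w=d\,e_j+(|F|D-d)e_b-D\sum_{i\in F}e_i$$

equals $z_i+y_i$ for every $i\in F$. We represent it as follows.

- For $c<j$, use $z_f+y_f$. The cost is zero.
- For $c=j$, use $d(e_j-e_f)+(D-d)(e_b-e_f)+y_f$. The cost is $\gamma d/D$.
- For $c\in F$, use $z_c+y_c$. The cost is $-\gamma$.
- For the remaining $c>j$, use $z_c+x_c(e_c-e_f)+(D-x_c)(e_b-e_f)+y_f$. Each transposition after the first term fixes $c$ or exchanges it with a member of $F$, whose loss is $\ell_f\le\ell_c$. The cost is at most $-\gamma$.

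Lemma 10 gives $\gamma(P_jd/D-S_j)>0$, which is (N3).

*Proof of (N1).* Assume $g\ne0$. By (N2), $g_1$ is the largest or the smallest score. The average of $g^\sigma$ over permutations fixing $1$ is $\frac m{m-1}g_1v_1$. Since $0\in\mathcal H(g)$,

$$\psi_1\Big(\frac m{m-1}g_1v_1\Big)\le\ell_1\le R_P(g)<R_P(0)=\psi_1(0).\tag{7}$$

For an oriented loss this forces $g_1>0$, so $g_1$ is the largest score. □

We will also use (7) in the other direction. If a convex symmetric loss has a unique minimizer with $g_1>0$, then (7) and convexity show that the loss is oriented. If the loss is differentiable, they also give $\Delta_{12}(0)<0$.

### A.2. Necessity of (N4)

Differentiating the symmetry relation gives

$$\nabla\psi_c(g^\sigma)=\big(\nabla\psi_{\sigma(c)}(g)\big)^\sigma.\tag{8}$$

**Lemma 11.** *Let $g$ minimize $R_P$ for a regular loss, and let $P$ be nonconstant on a block $C$. Then $\Delta_{lk}(g)=0$ and $\nabla\psi_l(g)=\nabla\psi_k(g)$ for all distinct $l,k\in C$. Moreover, $C=\{j+1,\dots,m\}$ for a dominating class $j$.*

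**Proof.** By (8), $\Delta_{lk}(g)$ has the same value $\Delta$ for all distinct $l,k\in C$. Applying (8) to the transposition of $l$ and $k$ gives

$$\nabla\psi_l(g)-\nabla\psi_k(g)=\Delta(e_l-e_k),\qquad \langle\nabla R_P(g),e_l-e_k\rangle=(P_l-P_k)\Delta.$$

Since $\nabla R_P(g)=0$, choosing $P_l\ne P_k$ yields $\Delta=0$. Regularity implies $g\ne0$, so some class lies outside $C$.

Form $P'$ from $P$ by moving the whole mass $p$ of $C$ to $l$. The gradients agree on $C$, so $g$ is stationary for $R_{P'}$ and is its unique minimizer. Inequality (6) does not require sorted probabilities, and hence applies to $P'$. For $i\notin C$ it gives

$$P_i(\ell_k-\ell_i)>0,\qquad (P_i-p)(\ell_l-\ell_i)>0.$$

As $\ell_l=\ell_k$, we obtain $\ell_i<\ell_l$ and $P_i>p$. Thus $C$ is the last block, and the class just before it is dominating. □

This proves (N4), and completes necessity in both parts of Theorem 4.

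### A.3. Construction of a convex loss

Let $g$ be nested. If $g=0$, use $\psi_c(h)=\|h\|^2$. The zero vector is strictly nested only if $P=u$, and then the regular loss $\|h-v_c\|^2$ works. Assume from now on that $g\ne0$.

Let $j_1<\dots<j_N$ list the reversals and the last break, and put $j_0=0$. The $r$th *run* is $\{j_{r-1}+1,\dots,j_r\}$. By Lemma 9, all breaks in one run have the same side.

**Step 1: a loss for each run.** We construct a convex symmetric loss $\varphi^r$, with subgradients $\xi_c^r\in\mathbb R^m$ at $g$, such that $V^r=-\sum_cP_c\xi^r_c$ has two properties:

- **(V1)** If $r<N$, then $V_i^r=0$ for all $i>j_r$.
- **(V2)** If $l$ is in the $r$th run, $k>l$ and $g_l\ne g_k$, then $(V^r_l-V^r_k)(g_l-g_k)>0$.

Write $j=j_r$, $d=d_j$ and $D=D_j$. We treat the case $s_j=+1$. For $s_j=-1$, apply the construction to $-g$ and compose the loss with $h\mapsto-h$. This is allowed because Step 1 does not use (N1).

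If $P_jd\le S_jD$, then $r=N$ by (N3). Take $\varphi^r_c(h)=-h_c$ and $\xi^r_c=-e_c$. Then $V^r=P$, and (V2) follows from Lemma 9(ii).

If $P_jd>S_jD$, let $U=\{i:g_i\ge g_j\}$. This set contains the run and is contained in $\{1,\dots,j\}$. By Lemma 9(ii), every $i<j$ outside $U$ has $g_i<g_j-D$. The largest score outside $U$ is therefore $g_j-d$. Define

$$\varphi^r_c(h)=\max\Bigg\{\frac{g_j-h_c}{D}-1,\ \ \frac1d\Bigg(\max_{\substack{U'\not\ni c\\|U'|=|U|}}\sum_{i\in U'}h_i-\sum_{i\in U}g_i\Bigg)\Bigg\}.\tag{9}$$

This loss is convex and symmetric in $h$. At $h=g$, its two terms compare as follows.

- If $c>j$, the first is nonpositive and the second is zero, attained at $U'=U$.
- If $c\in U$, the second is $(g_j-g_c)/d-1$, which is at most the first.
- If $c<j$ and $c\notin U$, the first is positive and the second is zero.

We may thus take $\xi^r_c=-e_c/D$ for $c\le j$ and $\xi^r_c=\mathbf 1_U/d$ for $c>j$, where $\mathbf 1_U$ is the indicator vector of $U$. Then

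$$V^r=\frac1D\sum_{c\le j}P_ce_c-\frac{S_j}{d}\mathbf 1_U.\tag{10}$$

This vector vanishes after $j$. On the run, its entries are $P_l/D-S_j/d>0$. Together with Lemma 9(ii), this gives (V1) and (V2).

**Step 2: combining the runs.** For $\eta>0$, put

$$\varphi=\sum_r\eta^r\varphi^r,\qquad \xi_c=\sum_r\eta^r\xi_c^r,\qquad V=\sum_r\eta^rV^r,$$

where $\eta^r$ is the $r$th power of $\eta$. Let $l<k$ with $g_l\ne g_k$. Then $l$ belongs to some run. By (V1), earlier runs contribute nothing to $V_l-V_k$. By (V2), the leading remaining term has the sign of $g_l-g_k$. We can therefore choose $\eta>0$ and then $\mu>0$ so small that $W=V-\mu g$ satisfies $W_l>W_k$ whenever $g_l>g_k$.

The rearrangement inequality now gives $\langle W,g^\sigma-g\rangle<0$ whenever $g^\sigma\ne g$. Put $a_c=\xi_c+W$ and $\alpha_c=\varphi_c(g)$. The subgradient inequality for $\varphi_c$ yields

$$\alpha_{\sigma(c)}\ge\alpha_c+\langle a_c,g^\sigma-g\rangle,\quad\text{with equality exactly when }g^\sigma=g.\tag{11}$$

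Also, $\sum_cP_ca_c=-\mu g$.

**Step 3: the loss.** Define

$$F_c(h)=\max_\sigma\big\{\alpha_{\sigma^{-1}(c)}+\langle a_{\sigma^{-1}(c)},h^\sigma-g\rangle\big\},\qquad \psi_c(h)=F_c(h)+\frac\mu2\|h\|^2.\tag{12}$$

Since $(h^\tau)^\sigma=h^{\tau\circ\sigma}$, reindexing the maximum shows that $F$ is symmetric. By (11), $F_c(g)=\alpha_c$. The identity permutation gives $F_c(h)\ge\alpha_c+\langle a_c,h-g\rangle$. Hence

$$R_P(h)\ge R_P(g)+\frac\mu2\|h-g\|^2,$$

so $g$ is the unique minimizer. By (N1), $g_1>0$, and (7) shows that $\psi$ is oriented. This proves Theorem 4(a).

### A.4. Smoothing

Let $g\ne0$ be strictly nested. We show that every $F_c$ in (12) is affine near $g$.

By (N4), $P$ is constant on every block except possibly the last, so (10) is constant on blocks. The linear loss in Step 1 is used only if the last break $j$ has $P_j\le S_j$. In that case (N4) makes $P$ constant on all blocks. Thus $W$ is always constant on blocks.

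A permutation $\sigma$ with $g^\sigma=g$ preserves each block. The formulas for $\xi_i^r$ then give

$$\langle a_i,h^\sigma-g\rangle=\langle a_{\sigma(i)},h-g\rangle,\qquad \alpha_i=\alpha_{\sigma(i)}.$$

All such permutations therefore contribute the same affine function to (12). By (11), the other permutations are inactive near $g$.

Now convolve each $F_c$ with the same smooth radial probability density on $\mathcal G$, of sufficiently small support. This preserves convexity and symmetry, and leaves $F_c$ unchanged near $g$. After adding $\frac\mu2\|h\|^2$, we obtain an infinitely differentiable, strongly convex loss whose risk is stationary at $g$. It is regular by (7), and adding a constant makes it nonnegative. This proves Theorem 4(b). □

## Appendix B. The proofs of Corollary 5 and Theorem 6

### B.1. The proof of Corollary 5

Vectors constructed below are centered by subtracting their mean, which preserves all score differences.

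(i) Suppose that no $j<l$ is dominating. By (N4), $\hat g_l\ne\hat g_k$. The first break has side $+1$ by (N1), and no break before $l$ is a reversal by (N3). Lemma 9 gives $\hat g_l>\hat g_k$.

Conversely, let $j<l$ be dominating. Put $g_i=P_i$ for $i\le j$ and $g_i=-\varepsilon P_i$ for $i>j$. The only reversal is $j$, and $d_j/D_j\to1$ as $\varepsilon\downarrow0$. For small $\varepsilon$ this vector is strictly nested and has $g_l<g_k$.

(ii) By Lemma 9, a nested ranking without ties determines, and is determined by, its sides $s_1=+1,s_2,\dots,s_{m-1}$. A change $s_j\ne s_{j+1}$ requires $j$ to be dominating, which leaves $2^h$ sequences. Each is realized by $g_j=s_j\varepsilon^j$ for $j<m$ and $g_m=0$, since all ratios $d_j/D_j$ tend to one as $\varepsilon\downarrow0$.

(iii) If no class is dominating, the regret is zero by (i). Otherwise let $j$ be the first dominating class. By (i), classes $1,\dots,j$ fill the first $j$ positions in order of probability. The regret is thus at most $S_j(\omega_2-\omega_m)$, and $S_j<1/2$.

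For $P=(\frac12+\delta,\frac12-\delta,0,\dots,0)$, the construction in (i) puts class $2$ last. Its regret is $(\frac12-\delta)(\omega_2-\omega_m)$. Let $\delta\downarrow0$. □

### B.2. The proof of Theorem 6

**Lemma 12.** *Let $\psi$ be regular and suppose that $R_P$ has a minimizer. Put $P^t=tP+(1-t)u$. Then $R_{P^t}$ has a unique minimizer $g^t$, continuous in $t\in[0,1]$. For all small $t>0$, $P_l>P_k$ implies $g_l^t>g_k^t$.*

**Proof.** Averaging over permutations shows that zero is the unique minimizer of $R_u$. A finite convex function with a unique minimizer has compact sublevel sets [10, Corollary 8.7.1]. Put $\beta=\psi_1(0)=R_{P^t}(0)$. Then

$$\{R_{P^t}\le\beta\}\subseteq\{R_P\le\beta\}\cup\{R_u\le\beta\},$$

and the right side is a fixed compact set. So $g^t$ exists, and it is unique by strict convexity. Any limit point of $g^t$ as $t\to t_0$ minimizes $R_{P^{t_0}}$, which proves continuity. For small $t$, no class is dominating for $P^t$, and Corollary 5(i) applies. □

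The loss in Theorem 6 is regular, because its hypothesis covers $g=0$. Suppose that order preservation fails at $P$. By Lemma 12, there is a least $t>0$ at which $g^t_l=g^t_k$ for some pair with $P_l>P_k$.

By continuity, no pair of unequal probability is reversed at this $t$. Classes of equal probability tie by (6). Thus $g^t$ is nonincreasing. Lemma 11 gives $g_l^t=g_k^t=g_m^t=\min_ig_i^t$ and $\Delta_{lk}(g^t)=0$, contrary to the hypothesis. □

## Appendix C. The proofs of Theorems 7 and 8

We use two standard facts [3, Chapters 12 and 18]. First, if $f$ is differentiable and both $f$ and $\frac K2\|\cdot\|^2-f$ are convex, then

$$\|\nabla f(h)-\nabla f(g)\|^2\le K\langle\nabla f(h)-\nabla f(g),h-g\rangle.\tag{13}$$

Second, let $F$ be a finite convex function and $K>0$. The Moreau envelope $f(h)=\min_y\{F(y)+\frac K2\|h-y\|^2\}$ is convex. Its gradient is $K$-Lipschitz and equals $K(h-y)$, where $y$ is the minimizer.

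### C.1. The proof of Theorem 7(a)

**Lemma 13.** *In the situation of Lemma 11, suppose that $\psi$ has condition number at most $\kappa$. Then $\kappa\ge\kappa_j(P)$.*

**Proof.** Put $K=\kappa-1$ and $f_c=\psi_c/\mu-\frac12\|\cdot\|^2$. The loss $f$ is convex and symmetric, and its components satisfy (13).

Let $\Pi$ be the orthogonal projection onto the sum-zero vectors supported on $\{j,\dots,m\}$. It commutes with permutations of these indices. Put $p_i=\Pi e_i$ and $\delta=g_j-g_m\ne0$, so that $\Pi g=\delta p_j$.

By (8) and Lemma 11, every $\nabla f_c(g)$ is invariant under permutations of $\{j+1,\dots,m\}$. Hence $\Pi\nabla f_c(g)=\delta\gamma_cp_j$ for some scalar $\gamma_c$. These scalars have a common value $a$ for $c>j$. Write $\gamma_j=-b$, and put

$$x=(a-b)/2,\qquad z=(a+b)/2.$$

Let $\tau$ exchange $j$ and $m$, so that $g^\tau-g=\delta(e_m-e_j)$. For $c<j$, convexity and (8) give

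$$0\le\langle\nabla f_c(g^\tau)-\nabla f_c(g),g^\tau-g\rangle=2\delta^2\gamma_c.$$

Projecting $\nabla R_P(g)=0$ gives $1+\sum_cP_c\gamma_c=0$. Therefore $P_jb\ge1+S_ja$, that is,

$$(P_j-S_j)z\ge1+(P_j+S_j)x.\tag{14}$$

Next, (8) gives $\Pi(\nabla f_j(g^\tau)-\nabla f_j(g))=\delta(ap_m+bp_j)$. We have

$$\langle ap_m+bp_j,e_m-e_j\rangle=2x,\qquad \|ap_m+bp_j\|^2=a^2+b^2-\frac{(a+b)^2}{m-j+1}=2(x^2+\rho_j^2z^2).$$

Projection does not increase norms, so (13) yields $x^2+\rho_j^2z^2\le Kx$. If $x\le0$, this forces $x=z=0$, contradicting (14). Thus $x>0$. By (14), $\rho_jz\ge A_j+B_jx$, and so

$$K\ge x+\frac{(A_j+B_jx)^2}{x}=(1+B_j^2)x+\frac{A_j^2}{x}+2A_jB_j\ge\kappa_j(P)-1.\qquad\square$$

Now suppose that $P_l>P_k$ but $\hat g_l\le\hat g_k$. By Lemma 12, $g_l^t=g_k^t$ for some $t\in(0,1]$. Lemmas 11 and 13 give a class $j<l$, dominating for $P^t$, with $\kappa\ge\kappa_j(P^t)$. Writing $S_j^t=\sum_{i>j}P_i^t$, we have

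$$0<P_j^t-S_j^t\le t(P_j-S_j),\qquad P_j^t+S_j^t\ge t(P_j+S_j).$$

Thus $j$ is dominating for $P$, and both $A_j$ and $B_j$ are at least as large for $P^t$ as for $P$. Hence $\kappa\ge\kappa_j(P)$, a contradiction. □

### C.2. The proof of Theorem 7(b)

Write $\rho=\rho_1$, $A=A_1=B_1$, $K=\kappa-1$ and $K_0=\kappa_1(P)-1<K$. We choose the values that give equality in Lemma 13:

$$x=\frac A{\sqrt{1+A^2}},\qquad z=\frac{1+x}{2P_1-1},\qquad a=z+x,\qquad b=z-x.$$

Then $a,b>0$, $P_1b-S_1a=1$ and $K_0=x+\rho^2z^2/x$. Since $A\ge\rho\ge1/\sqrt3$,

$$\rho^2z/x=\rho\big(A+\sqrt{1+A^2}\big)\ge1,$$

so $a\le K_0<K$. Put $q=1-a/K>0$ and $r=1+b/K$. Using $\rho^2=(m-2)/m$, we find

$$q\big((m-1)a-b\big)-r\big((m-1)b-a\big)=2mx-\frac{2m}{K}(x^2+\rho^2z^2)=2mx\Big(1-\frac{K_0}K\Big)>0.$$

We can therefore choose $\beta$ with

$$r\big((m-1)b-a\big)<m\beta<q\big((m-1)a-b\big).\tag{15}$$

Consider the convex symmetric loss

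$$F_c(h)=\max\Big\{\beta-bh_c,\ a\max_{i\ne c}h_i\Big\}.$$

By the first inequality in (15), $F_1(h)=\beta-bh_1$ near $rv_1$. By the second, $F_c(h)=ah_1$ near $qv_1$ for every $c\ne1$.

Let $f_c$ be the Moreau envelope of $F_c$ on $\mathcal G$ with constant $K$. For $h$ near $v_1$, the first-order condition shows that the minimizing point is $h+bv_1/K$ if $c=1$, and $h-av_1/K$ otherwise. Hence, near $v_1$,

$$\nabla f_1=-bv_1,\qquad\nabla f_c=av_1\quad(c\ne1).$$

Smooth the $f_c$ as in Appendix A.4. This preserves convexity, symmetry, the Lipschitz bound, and the gradients near $v_1$. Denote the results by $\tilde f_c$, and set

$$\psi_c(h)=\tilde f_c(h)+\tfrac12\|h\|^2+\varepsilon h_c.$$

This loss has condition number at most $\kappa$. Near $v_1$, its risk has gradient $h-v_1+\varepsilon(P-u)$. For small $\varepsilon>0$, the minimizer is therefore

$$\hat g=v_1-\varepsilon(P-u).$$

Since $\hat g_1>0$, the loss is regular by (7). For $l,k\ge2$ we have $\hat g_l-\hat g_k=-\varepsilon(P_l-P_k)$, as required. □

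### C.3. The proof of Theorem 8

Put $\theta(\rho)=\rho(\rho+\sqrt{1+\rho^2})$. This function is increasing for $\rho\ge0$, with $\theta(1/\sqrt3)=1$. Direct substitution gives $\kappa_m^*=1+2\theta(\rho_1)<3+2\sqrt2$.

Let $P_l>P_k$ and let $j<l$ be dominating. We show that $\kappa_j(P)>\kappa_m^*$. Since $S_j\ge P_l>0$ and $P_j\le1/j$, we have $A_j>j\rho_j$ and $B_j>\rho_j$. Hence

$$\kappa_j(P)>1+2j\,\theta(\rho_j).$$

We always have $\rho_j\ge1/\sqrt3$. The right side is bounded as follows.

- If $j=1$, it equals $\kappa_m^*$.
- If $j=2$ and $m=4$, it equals $5>\kappa_4^*$.
- If $j=2$ and $m\ge5$, then $\rho_2\ge1/\sqrt2$, so it is at least $3+2\sqrt3$.
- If $j\ge3$, it is at least $7$.

Theorem 7(a) now gives order preservation whenever $\kappa\le\kappa_m^*$.

Conversely, let $\kappa>\kappa_m^*$. For $P=(1-\delta,\delta,0,\dots,0)$, we have $\kappa_1(P)\to\kappa_m^*$ as $\delta\downarrow0$. For small $\delta>0$, Theorem 7(b) supplies a regular loss with condition number at most $\kappa$ for which $P_2>P_3$ and $\hat g_2<\hat g_3$. □
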